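\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The maximal number of internal equilibria in many-player two-strategy evolutionary games with small integer payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The internal equilibria of a symmetric $d$-player two-strategy game are the zeros in $(0,1)$ of a Bernstein polynomial. With real payoffs there can be $d-1$ of them. We ask how many distinct isolated ones there can be when the payoffs are discrete. Firstly, if every payoff is $0$ or $1$ and $d$ is sufficiently large, we prove that the maximum is exactly $\lfloor (2d-1)/3\rfloor$, and exactly $\lfloor d/2\rfloor$ if the two strategies never tie. This solves the Bloch--P\'olya problem in the Bernstein basis for large degrees. Secondly, for integer payoffs of size $e^{o(d)}$, the possible limits of the number of equilibria divided by $d$ form the set $[0,\frac12]\cup\{\frac23\}$, whereas any exponential growth rate allows one to exceed $\frac23$. Thirdly, for payoff differences in any fixed finite set of real numbers, we find the asymptotic maximum and, when they are independent and identically distributed, a large deviation formula. The proofs show that a positive proportion of the $d-1$ possible equilibria can come only from long stretches on which the payoff differences are exactly periodic or quasi-polynomial.
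\end{abstract}

\section{Introduction}
\subsection{Motivation}
In evolutionary game theory, an internal equilibrium is a composition of the population at which all strategies are present and equally fit. The number of these points measures how many polymorphic states an interaction supports. A game with $d$ players and two strategies has at most $d-1$ isolated internal equilibria, and this bound is attained \cite{GT10,HTG12}. The number is also at most the number of sign changes in the sequence of payoff differences \cite{PLN14}.

A typical game has far fewer. Duong and Han \cite{DH16} treated the equilibria of a Gaussian game as the zeros of a random Bernstein polynomial. They proved that the expected number is $d^{1/2+o(1)}$, and they expressed the expected density through Legendre polynomials. The leading constant was found in \cite{CDP22}, and the distribution of the number was studied for continuous payoff laws in \cite{DTH19}.

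With one sign changed, the Legendre identity used in \cite{DH16} also gives a game with integer payoffs and all $d-1$ equilibria (Example \ref{ex:legendre}). Its payoffs are exponentially large in $d$. In many models, however, a player just wins or loses, or receives one of a few rewards. This suggests the following question.

\medskip
\textbf{How many internal equilibria can a game have if its payoffs are small integers, or take only finitely many values?}
\medskip

The corresponding question for the monomial basis was raised by Bloch and P\'olya \cite{BP32}, in the paper to which \cite{DH16} traces the theory of random polynomials. The largest number of distinct real zeros of a polynomial of degree $N$ with coefficients in $\{-1,0,1\}$ is now known to have order $\sqrt N$. The upper bound is due to Borwein, Erd\'elyi and K\'os \cite{BEK99} and the lower bound to Jacob and Nazarov \cite{JN24}. In the Bernstein basis, coefficients $\pm1$ have been studied for the purpose of approximation \cite{GL21}, but we have found no work on the largest number of zeros, and no general upper bound better than $d-1$. Arguments that count zeros with multiplicity cannot improve that bound, since alternating signs give the polynomial $(1-2y)^{d-1}$.

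\subsection{Main results}
Put $N=d-1$. Let $\beta=(\beta_0,\dots,\beta_N)$ be the vector of payoff differences, or \emph{gains}, and let $Z(\beta)$ be the number of distinct isolated internal equilibria. All results concern two strategies.

\begin{enumerate}[(1)]
\item Theorem \ref{th:limit} gives a formula for the subsequential limits of $Z(\beta)/N$ when the gains are integers of size $e^{o(N)}$ or lie in a fixed finite set. Each long periodic or quasi-polynomial stretch of $\beta$ contributes an explicit amount, and nothing else contributes.
\item Theorem \ref{th:gap} shows that for integer gains of size $e^{o(N)}$, either $Z(\beta)\le(\frac12+o(1))N$ or $Z(\beta)=(\frac23+o(1))N$. By Proposition \ref{pr:sharp}, every remaining limit occurs and the size restriction cannot be relaxed to $e^{\delta N}$ with a fixed $\delta>0$.
\item Theorem \ref{th:exact} shows that for all sufficiently large $d$,
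\[
\max_{\beta\in\{-1,0,1\}^d}Z(\beta)=\Big\lfloor\frac{2d-1}{3}\Big\rfloor,\qquad
\max_{\beta\in\{-1,1\}^d}Z(\beta)=\Big\lfloor\frac d2\Big\rfloor .
\]
For fixed $x\in(\frac12,\frac23)$ and large $d$, exactly six of the $3^d$ ternary vectors have $Z(\beta)>xN$.
\item Theorem \ref{th:finite} identifies the limit of $\max Z(\beta)/N$ for gains in an arbitrary fixed finite set of real numbers. It is a rational number less than $1$.
\item Theorem \ref{th:ldp} treats independent gains with a common finitely supported law. It gives the exponential rate of $\mathbb P(Z>xN)$ for all but countably many $x$ between $0$ and the limit in (4).
\end{enumerate}
The proofs use compactness and do not say how large $d$ must be.

One step of the argument adapts Szeg\H{o}'s theorem that a finitely valued sequence with a spectral gap is periodic \cite{Sz22}. We follow the proof of Borichev, Sodin and Weiss \cite{BSW17}, and our version for integers is in the spirit of the P\'olya--Carlson theorem. For entire functions $\sum\xi_kz^k/k!$, the spectrum of the coefficients was related to the zeros by Borichev, Nishry and Sodin \cite{BNS14}. Piecewise periodic coefficients also arise in Sahasrabudhe's work on cosine polynomials \cite{Sa16}, where they are forced by having few zeros. Here we show that many real zeros of a Bernstein polynomial force a local spectral gap, and we compute how many zeros are lost where the periodicity ends.

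\subsection{Organisation of the paper}
Section \ref{sec:pre} contains the model, the basic examples and the results that we quote. Section \ref{sec:int} proves the limit formula and applies it to integer payoffs. Section \ref{sec:gen} deals with general finite sets and random games. Section \ref{sec:disc} lists open questions, and two lemmas are proved in the appendix.

\section{Preliminaries: replicator dynamics and classical tools}\label{sec:pre}
\subsection{Replicator dynamics}
A player using strategy $i\in\{1,2\}$ receives $\alpha^i_k$ when $k$ of the $N$ co-players use strategy $1$. The gains are $\beta_k=\alpha^1_k-\alpha^2_k$, and we write $\|\beta\|=\max_k|\beta_k|$. The frequency $y$ of strategy $1$ obeys
\[
\dot y=y(1-y)\sum_{k=0}^N\beta_k\binom Nk y^k(1-y)^{N-k}.
\]
Under the substitution $t=y/(1-y)$, internal equilibria become positive zeros of
\[
F_\beta(t)=\sum_{k=0}^N\beta_k\binom Nk t^k .
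\]
Thus $Z(\beta)$ is the number of distinct positive zeros of $F_\beta$ for $\beta\ne0$, and $Z(0)=0$. Reversing $\beta$ corresponds to $t\mapsto1/t$. The gain vectors of \emph{win--lose games}, whose payoffs are $0$ or $1$, are exactly the elements of $\{-1,0,1\}^d$.

\begin{example}[Legendre gains]\label{ex:legendre}
Let $P_N$ be the Legendre polynomial. In the identity $\sum_k\binom Nk^2q^k=(1-q)^NP_N(\frac{1+q}{1-q})$, see \cite[proof of Lemma 3]{DH16}, take $q=-t$. For $\beta_k=(-1)^k\binom Nk$ we get $F_\beta(t)=(1+t)^NP_N(\frac{1-t}{1+t})$, so $Z(\beta)=N$.
\end{example}

For $0<\theta<\pi$ and $t>0$ define
\[
g_\theta(t)=\ln|1+e^{i\theta}t|,\qquad \psi_\theta(t)=\arg(1+e^{i\theta}t),\qquad\text{so that}\quad
\psi_\theta'(t)=\frac{\sin\theta}{1+2t\cos\theta+t^2}.
\]
The function $\psi_\theta$ increases from $0$ to $\theta$. By the binomial theorem,
\begin{equation}\label{eq:sine}
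\beta_k=\sin(k\theta+\sigma)\quad\Longrightarrow\quad F_\beta(t)=e^{Ng_\theta(t)}\sin\big(N\psi_\theta(t)+\sigma\big).
\end{equation}

\begin{example}[Periods three and four]\label{ex:periodic}
Let $\Cy_3$ consist of the six vectors that repeat a permutation of $(1,0,-1)$. They are $\pm\frac2{\sqrt3}\sin(2\pi(k+j)/3)$ with $j=0,1,2$. By \eqref{eq:sine}, the zeros occur where $N\psi_{2\pi/3}=l\pi/3$ with $1\le l\le 2N-1$ and $l\equiv j \pmod 3$. Hence
\[
\max_{\Cy_3}Z=\lceil(2N-1)/3\rceil=\lfloor(2d-1)/3\rfloor ,
\]
and all six vectors have $Z=\frac23N+O(1)$.

Let $\Cy_4$ consist of the four vectors that repeat a cyclic shift of $(1,1,-1,-1)$. They are $\sqrt2\sin(k\pi/2+\sigma)$, with $\sigma$ an odd multiple of $\pi/4$. The zeros occur where $N\arctan t=l\pi/4$, with $1\le l\le2N-1$ in one odd class modulo $4$. Hence $\max_{\Cy_4}Z=\lceil N/2\rceil=\lfloor d/2\rfloor$.
\end{example}

\subsection{Results from potential theory and number theory}
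We use four known facts.
\begin{enumerate}[(T1)]
\item \cite[Theorem 4.1.9]{Ho90} Let $v_N$ be subharmonic and locally uniformly bounded above in a plane domain. Unless $v_N\to-\infty$ locally uniformly, a subsequence converges in $L^1_\loc$ to a subharmonic function $v$. Along it, $\limsup\sup_K(v_N-f)\le\sup_K(v-f)$ for every compact $K$ and continuous $f$.
\item \cite{Fe23} If a compact subset of $\C$ is symmetric about $\R$ and has logarithmic capacity less than $1$, then some nonzero polynomial in $\Z[z]$ has modulus less than $1$ on it. A proper closed arc of the unit circle has capacity less than $1$.
\item \cite[Section 1.5]{BG06} The logarithmic Weil height of algebraic numbers satisfies $\hgt(xy)\le\hgt x+\hgt y$, $\hgt(x+y)\le\hgt x+\hgt y+\ln2$ and $\hgt(x^n)=|n|\hgt x$. A nonzero integer $n$ has height $\ln|n|$. A nonzero number of height $0$ is a root of unity.
\item \cite[Theorem 4]{BSW17} Fix a finite set $\V$ and an open arc of the unit circle. The periodic $\V$-valued sequences $\gamma_k=\sum_\zeta p_\zeta\zeta^k$ with $p_\zeta=0$ for all $\zeta$ in the arc have bounded minimal periods.
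\end{enumerate}

For $x\in[0,1]$ and $t\in\C\setminus\{0\}$ put
\[
h(x)=-x\ln x-(1-x)\ln(1-x),\qquad \ell_x(t)=h(x)+x\ln|t|,\qquad t_x=\frac{x}{1-x}\in[0,\infty].
\]
Then $\binom Nk|t|^k=e^{N\ell_{k/N}(t)+O(\ln N)}$, and
\begin{equation}\label{eq:concave}
x\mapsto\ell_x(t)\ \text{ is strictly concave, with maximum } \ln(1+|t|)\text{ at } x=\frac{|t|}{1+|t|}.
\end{equation}

\section{Games with integer payoffs}\label{sec:int}
\subsection{A limit formula for the number of equilibria}
We consider nonzero vectors $\beta=\beta^{(N)}\in\R^{N+1}$ with $N\to\infty$ through an infinite set, and we suppress $N$ in the notation. Such a sequence is \emph{admissible} in either of two cases:
\begin{itemize}
\item[(I)] the entries are integers and $\|\beta\|\le e^{o(N)}$;
\item[(F)] the entries lie in a finite set $\V\subset\R$ that does not depend on $N$.
\end{itemize}
Let $S$ be the shift, $(S\gamma)_k=\gamma_{k+1}$. A \emph{pattern} is a choice, for all large $N$, of a sequence $\gamma\colon\Z\to\R$ with $(S^L-1)^s\gamma=0$, where $L\ge1$ does not depend on $N$ and $s=o(N)$. In case (F) we require $s=1$, so that patterns are periodic. A pattern is a quasi-polynomial:
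\[
\gamma_k=\sum_{\zeta^L=1}p_\zeta(k)\zeta^k,\qquad \deg p_\zeta<s .
\]
Its \emph{spectrum} is $\Lambda=\{\zeta:p_\zeta\ne0\}$. Its \emph{frequency} is $\theta=\min_{\zeta\in\Lambda}|\arg\zeta|\in[0,\pi]$, with $\theta=\pi$ if $\gamma=0$.

\begin{definition}
A \emph{block} consists of a pattern $\gamma$ and integer intervals $[A,B]\subset[0,N]$ on which $\beta=\gamma$, such that $A/N\to a$ and $B/N\to b$ with $a<b$. We require that $\Lambda$, whether $A=0$, and whether $B=N$ do not depend on $N$. The set $\partial\subset\{a,b\}$ of \emph{breaks} contains $a$ if $A>0$, and contains $b$ if $B<N$. The block is \emph{maximal} if $\beta$ and $\gamma$ agree on no larger subinterval of $[0,N]$. Its \emph{yield} is $m=0$ if $\theta\in\{0,\pi\}$, and otherwise
\begin{equation}\label{eq:yield}
m=\frac1\pi\int_J\psi_\theta'(t)\,dt,\qquad J=\{t\in(t_a,t_b):\ g_\theta(t)>\ell_x(t)\text{ for all }x\in\partial\}.
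\end{equation}
\end{definition}

A break may lie at $0$ or $1$. For instance, changing only $\beta_0$ in a periodic vector creates a break at $0$. An endpoint that is not a break must equal $0$ or $1$.

Two maximal blocks whose intervals $(a,b)$ overlap coincide for large $N$. Indeed, their patterns satisfy a common recurrence of order $o(N)$, and they agree at a number of consecutive indices proportional to $N$.

\begin{theorem}[Limit formula]\label{th:limit}
Let $\beta$ be admissible.
\begin{enumerate}[(i)]
\item For every block, $F_\beta$ has at least $(m-o(1))N$ distinct zeros in $(t_a,t_b)$.
\item Along a subsequence there is an at most countable, possibly empty, family of maximal blocks with disjoint intervals $(a,b)$ such that $Z(\beta)/N$ tends to the sum of their yields.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first produces a pattern wherever $F_\beta$ is exponentially smaller than its trivial bound. The second says that the polynomial factors in a pattern have no effect on the exponential scale.

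\begin{lemma}\label{le:local}
Let $\beta$ be admissible and let $t_0,c>0$. Suppose that for large $N$ we have $|F_\beta(t)|\le e^{-cN}(1+|t|)^N$ on a fixed complex neighbourhood of $t_0$. Then there are a pattern $\gamma$ and a fixed open interval around $t_0/(1+t_0)$ such that, for large $N$, $\beta_k=\gamma_k$ whenever $k/N$ lies in this interval.
\end{lemma}
\begin{proof} See Appendix \ref{app:local}. \end{proof}

\begin{lemma}\label{le:pattern}
Let $\gamma$ be the pattern of a block.
\begin{enumerate}[(a)]
\item $\max_{0\le k\le N}|\gamma_k|\le e^{o(N)}$.
\item For $\zeta\in\Lambda$ and $j=\deg p_\zeta$,
\[
M_\zeta(t):=\sum_{k=0}^Np_\zeta(k)\binom Nk(\zeta t)^k=(1+\zeta t)^{N-j}R_\zeta(t),
\]
where $R_\zeta$ is a polynomial of degree at most $j$. We have $|R_\zeta|\le e^{o(N)}$ on compact sets, and $\frac1N\ln|R_\zeta|\to0$ in both $L^1_\loc(\C)$ and $L^1_\loc(\R)$.
\item If $\beta$ has integer entries, then so does $\gamma$, and $\Lambda$ is closed under Galois conjugation. In particular, $\theta=0$ or $\theta=2\pi/q$ for an integer $q\ge2$.
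\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app:pattern}. \end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Every block gives a decomposition
\begin{equation}\label{eq:decomp}
F_\beta=\sum_{\zeta\in\Lambda}M_\zeta+\sum_{x\in\partial}D_x ,
\end{equation}
where $D_a$ and $D_b$ are the sums of $(\beta_k-\gamma_k)\binom Nkt^k$ over $0\le k<A$ and over $B<k\le N$. Let $\Omega=\{t\in\C:t_a<|t|<t_b\}$. By \eqref{eq:concave} and Lemma \ref{le:pattern}(a),
\begin{equation}\label{eq:Dupper}
\tfrac1N\ln|D_x|\le\ell_x+o(1)\quad\text{locally uniformly in }\Omega .
\end{equation}

(i) We may assume $0<\theta<\pi$. Put $\zeta=e^{i\theta}$ and $j=\deg p_\zeta$, and fix a compact interval $K\subset J$. For $t>0$, $|1+e^{i\varphi}t|$ is strictly decreasing in $|\varphi|\le\pi$. So there is $c>0$ such that, for large $N$,
\[
|F_\beta-2\re M_\zeta|\le e^{N(g_\theta-2c)}\quad\text{on }K .
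\]
The set $K_N=\{t\in K:|R_\zeta(t)|\ge e^{-cN}\}$ has $O(j+1)=o(N)$ components, since $|R_\zeta|^2$ is a real polynomial of degree at most $2j$ on $\R$. By Lemma \ref{le:pattern}(b), $K\setminus K_N$ has length $o(1)$.

On $K_N$ we have $|F_\beta-2\re M_\zeta|<|M_\zeta|$. Hence $F_\beta$ changes sign each time $\arg M_\zeta$ passes from one multiple of $\pi$ to the next within a component. Now $\arg M_\zeta=(N-j)\psi_\theta+\arg R_\zeta$, and the variations of $\arg R_\zeta$ on the components sum to at most $\pi j$. Losing at most two zeros per component, we obtain $\frac N\pi\int_K\psi'_\theta-o(N)$ distinct zeros in $K$. Exhausting the open set $J$ by finite unions of such intervals proves (i).

(ii) By (i), it suffices to find a family for which $\limsup Z(\beta)/N\le\sum m$.

\emph{Step 1: the limiting measure.} Put $u_N=\frac1N\ln|F_\beta|$ and $\phi(t)=\ln(1+|t|)$. Then $u_N\le\phi+o(1)$, and $\max_{|t|=1}u_N\ge-o(1)$ by Cauchy's inequality. By (T1), along a subsequence $u_N\to u$ in $L^1_\loc(\C)$, with $u\le\phi$ subharmonic. The zero counting measures divided by $N$ then converge vaguely to $\mu=\frac1{2\pi}\Delta u$.

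Let $k_0$ be the first index with $\beta_{k_0}\ne0$. Since $\binom N{k_0+l}\le\binom N{k_0}\binom Nl$, we have
\[
|t^{-k_0}F_\beta(t)|\le\|\beta\|\binom N{k_0}(1+|t|)^N .
\]
By Jensen's formula on $|t|=e\eps$, at most $e\eps N+o(N)$ zeros satisfy $0<|t|\le\eps$. Reversing $\beta$ gives the same bound for $|t|\ge1/\eps$. Using vague convergence on $[\eps,1/\eps]$ and letting $\eps\to0$, we get
\begin{equation}\label{eq:Zmu}
\limsup Z(\beta)/N\le\mu\big((0,\infty)\big).
\end{equation}

\emph{Step 2: the set $E=\{t>0:u(t)=\phi(t)\}$ carries no mass.} For $t\in E$, Jensen's formula for $u$ gives
\[
\mu(\{|z-t|\le r\})\ln2\le\frac1{2\pi}\int_{-\pi}^{\pi}\phi(t+2re^{i\varphi})\,d\varphi-\phi(t)=O(r^2).
\]
The bound is uniform on compact subintervals of $(0,\infty)$, because $\phi$ is smooth away from $0$. The part of $E$ in such an interval is covered by $O(1/r)$ of these discs. Thus $\mu(E)=0$.

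\emph{Step 3: the other points are covered by blocks.} Let $t_0>0$ with $u(t_0)<\phi(t_0)$. By upper semicontinuity and (T1), the hypothesis of Lemma \ref{le:local} holds at $t_0$. Countably many of the resulting intervals cover all the points $t_0/(1+t_0)$. For each of them, extend the range of agreement with its pattern as far as possible. Along a diagonal subsequence these ranges are maximal blocks. After removing repetitions, the intervals $(t_a,t_b)$ are disjoint and cover $(0,\infty)\setminus E$.

If one of the blocks has $\Lambda=\{-1\}$ and $\partial=\emptyset$, then $F_\beta=(1-t)^{N-j}R_{-1}$. In that case $Z(\beta)\le j+1=o(N)$ and we are done. Otherwise, by \eqref{eq:Zmu}, it remains to prove that $\mu((t_a,t_b))=m$ for each block.

\emph{Step 4: the mass of a maximal block.} Suppose $a\in\partial$. By maximality $\beta_{A-1}\ne\gamma_{A-1}$. These two numbers are both integers or both in $\V$, so their difference is bounded away from $0$. By Cauchy's inequality, the maximum of $\frac1N\ln|D_a|-\ell_a$ on any fixed circle $|t|=\rho$ in $\Omega$ is at least $-o(1)$. By \eqref{eq:Dupper}, (T1) and the maximum principle, every subsequence of these subharmonic functions has a further subsequence tending to $0$. Hence $\frac1N\ln|D_a|\to\ell_a$ in $L^1_\loc(\Omega)$. The same holds for $D_b$ if $b\in\partial$. By Lemma \ref{le:pattern}(b), $\frac1N\ln|M_\zeta|\to\ln|1+\zeta t|$.

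These finitely many limits are pairwise different almost everywhere. So on any compact subset of $\Omega$, outside a set of arbitrarily small area, one term of \eqref{eq:decomp} exceeds all others by an exponential factor. It follows that
\begin{equation}\label{eq:max}
u(t)=\max\Big(\max_{\zeta\in\Lambda}\ln|1+\zeta t|,\ \max_{x\in\partial}\ell_x(t)\Big)
\end{equation}
almost everywhere in $\Omega$, and then everywhere, as both sides are subharmonic.

The case excluded in Step 3 is the only one in which \eqref{eq:max} is $-\infty$ at a positive point. So $\mu$ has no atoms in $(t_a,t_b)$. We may therefore ignore the countably many points of this interval at which two of the functions in \eqref{eq:max}, other than a conjugate pair, are equal. Near any remaining point outside $J$ (any remaining point at all if $\theta\in\{0,\pi\}$), a single function attains the maximum and $u$ is harmonic. Near a point of $J$,
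\[
u(t)=\max\big(\ln|1+e^{i\theta}t|,\ \ln|1+e^{-i\theta}t|\big).
\]
By the Cauchy--Riemann equations, the normal derivative of this function jumps by $2\psi_\theta'$ across the real axis. Thus $\mu$ has density $\psi_\theta'/\pi$ on $J$, and $\mu((t_a,t_b))=m$.
\end{proof}

\subsection{The gap between one half and two thirds}
We now bound the yield of a block in terms of its length.

\begin{lemma}\label{le:yield}
Consider a block with $0<\theta<\pi$.
\begin{enumerate}[(a)]
\item $m\le\frac\theta\pi(b-a)$, and the inequality is strict unless $(a,b)=(0,1)$. If $\partial=\emptyset$, then $m=\theta/\pi$.
\item If $\theta=2\pi/3$ and $\partial\ne\emptyset$, then $m<\frac12(b-a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $t>0$ put $c=\psi_\theta(t)/\theta\in(0,1)$ and $r=|1+e^{i\theta}t|$. The law of sines and the strict concavity of the sine give
\[
\frac tr=\frac{\sin c\theta}{\sin\theta}>c,\qquad \frac1r=\frac{\sin(1-c)\theta}{\sin\theta}>1-c .
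\]
Therefore
\begin{equation}\label{eq:sines}
\ell_c(t)=c\ln\frac tc+(1-c)\ln\frac1{1-c}>g_\theta(t).
\end{equation}
Let $t\in J$. By \eqref{eq:concave}, the set $\{x:\ell_x(t)>g_\theta(t)\}$ is an interval containing $t/(1+t)\in(a,b)$. It contains $c$ and contains no break, so $a\le c\le b$. Hence $\psi_\theta(J)\subset[a\theta,b\theta]$, which proves the inequality.

If an endpoint $x\in\{a,b\}$ lies in $(0,1)$, then it is a break. By \eqref{eq:sines} and continuity, $\psi_\theta(J)$ misses a neighbourhood of $x\theta$, and the inequality is strict. If $\partial=\emptyset$, then $J=(0,\infty)$.

(b) Here $g_\theta(t)=\frac12\ln(1-t+t^2)$. If $1\le t<t_b$, then \eqref{eq:concave} gives $\ell_b(t)\ge\ell_1(t)=\ln t\ge g_\theta(t)$. Thus $b\in\partial$ implies $J\subset(0,1)$. By reversal, $a\in\partial$ implies $J\subset(1,\infty)$. With two breaks we get $m=0$. With one break we may assume, by reversal, that $\partial=\{b\}$ and $a=0$. For $t\in J$ we then have $\ell_b(t)<g_\theta(t)<0$, so $t<e^{-h(b)/b}\le b$. Since $\psi'_\theta\le2/\sqrt3$, we conclude that $m\le 2b/(\sqrt3\pi)<b/2$.
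\end{proof}

\begin{theorem}[Gap theorem]\label{th:gap}
For every $\eps>0$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$, $\beta\in\Z^{N+1}$, $\|\beta\|\le e^{\delta N}$ and $Z(\beta)>(\frac12+\eps)N$, then
\[
|Z(\beta)-\tfrac23N|\le\eps N,
\]
and there are polynomials $p,q$ of degree at most $\eps N$ such that
\begin{equation}\label{eq:form}
\beta_k=(-1)^kp(k)+\re\big(q(k)e^{2\pi ik/3}\big)\quad\text{for all }0\le k\le N .
\end{equation}
\end{theorem}
\begin{proof}
Otherwise there is a sequence of counterexamples that is admissible of type (I). Apply Theorem \ref{th:limit}(ii). The yields sum to more than $\frac12$, so some block has $m>\frac12(b-a)$. By Lemma \ref{le:pattern}(c) and Lemma \ref{le:yield}, this block has $\theta=2\pi/3$ and no break. It is then the only block, and $Z(\beta)/N\to\frac23$. Its spectrum is closed under Galois conjugation, so it lies in $\{-1,e^{\pm2\pi i/3}\}$. Hence \eqref{eq:form} holds with degrees $o(N)$, a contradiction.
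\end{proof}

\begin{corollary}
Games with integer gains of size $e^{o(d)}$ have at most $(\frac13+o(1))d$ asymptotically stable internal equilibria. The games in $\Cy_3$ have $\frac13d+O(1)$.
\end{corollary}
\begin{proof}
Between two stable equilibria there is an equilibrium that is not stable, so Theorem \ref{th:gap} gives the bound. The zeros in \eqref{eq:sine} are simple, so they alternate in stability.
\end{proof}

\begin{proposition}[Sharpness]\label{pr:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item Every $x\in[0,\frac12]\cup\{\frac23\}$ is the limit of $Z(\beta)/N$ for some sequence of win--lose games.
\item For every $\delta>0$ there is $\eps>0$ such that, for all large $N$, some $\beta\in\Z^{N+1}$ has $\|\beta\|\le e^{\delta N}$ and $Z(\beta)\ge(\frac23+\eps)N$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Constant vectors, $\Cy_4$ and $\Cy_3$ give $0$, $\frac12$ and $\frac23$. For $0<b<1$, let $\beta$ repeat $(1,1,-1,-1)$ for $k\le bN$ and equal $1$ afterwards. Along any subsequence, its only maximal blocks are $(0,b)$, with $\theta=\pi/2$ and $\partial=\{b\}$, and $(b,1)$, with $\theta=0$. By Theorem \ref{th:limit}, $Z(\beta)/N$ tends to
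\[
m(b)=\frac1\pi\int_0^{t_b}\mathbf 1\big\{\tfrac12\ln(1+t^2)>\ell_b(t)\big\}\frac{dt}{1+t^2}.
\]
By dominated convergence, $m$ is continuous on $(0,1)$ with limits $0$ and $\frac12$ at the two ends.

(ii) Let $r=\lfloor\rho N\rfloor$ with $\rho>0$ small, and let $\lambda_j=(-1)^j\binom rj$ for $0\le j\le r$. By Example \ref{ex:legendre}, $F_\lambda$ has $r$ distinct positive zeros. For $0\le n\le r$, let $v\in\Z^{N-r+1}$ repeat $(1,0,-1)+n(0,1,-1)$. By \eqref{eq:sine}, $Z(v)\ge\frac23(N-r)-1$. By Example \ref{ex:periodic}, the polynomials of the two summands have no common positive zero. So the $r+1$ choices of $n$ give disjoint sets of positive zeros, and one of these sets avoids the zeros of $F_\lambda$. Fix that choice.

The identity $\binom Nr\binom rj\binom{N-r}{k-j}=\binom Nk\binom kj\binom{N-k}{r-j}$ shows that $\binom NrF_\lambda F_v=F_\beta$, where
\[
\beta_k=\sum_j\binom kj\binom{N-k}{r-j}\lambda_jv_{k-j}\in\Z .
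\]
We have $Z(\beta)\ge\frac23N+\frac r3-1$ and $\|\beta\|\le(r+1)2^r\binom Nr$. The latter is at most $e^{\delta N}$ if $\rho$ is small and $N$ is large.
\end{proof}

\subsection{Exact maxima for win--lose games}

\begin{theorem}[The Bloch--P\'olya problem in the Bernstein basis]\label{th:exact}
\leavevmode
\begin{enumerate}[(i)]
\item Fix $x\in(\frac12,\frac23)$. For all sufficiently large $d$, a vector $\beta\in\{-1,0,1\}^d$ has $Z(\beta)>xN$ if and only if $\beta\in\Cy_3$. In particular, the maximum of $Z$ on $\{-1,0,1\}^d$ is then $\lfloor(2d-1)/3\rfloor$.
\item For all sufficiently large $d$, every $\beta\in\{-1,1\}^d$ with $Z(\beta)\ge N/2$ lies in $\Cy_4$. In particular, the maximum of $Z$ on $\{-1,1\}^d$ is then $\lfloor d/2\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
We work in case (F), so patterns are periodic and take values in the given set. We first classify the relevant patterns, using Lemma \ref{le:pattern}(c).

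A pattern with values in $\{-1,0,1\}$ and frequency $2\pi/3$ has the form $\gamma_k=(-1)^kp+v_k$, where $v\neq0$ has period $3$ and mean zero. Both $3p=\gamma_0+\gamma_2+\gamma_4$ and $2p=\gamma_0-\gamma_3$ are integers, so $p$ is an integer. Since $|v_k|+|p|=\max(|\gamma_k|,|\gamma_{k+3}|)\le1$ and $v\ne0$, we get $p=0$. Thus $\gamma$ repeats a permutation of $(1,0,-1)$. In particular, no pattern with values $\pm1$ has frequency $2\pi/3$.

A pattern with values $\pm1$ and frequency $\pi/2$ has the form $v+w$, where $v$ and $w$ have mean zero and periods $3$ and $4$, and $w$ does not have period $2$. By the Chinese remainder theorem, every sum $v_k+w_l$ is $\pm1$. A nonconstant $v$ would give at least three different sums. So $v=0$, and $w$ repeats a cyclic shift of $(1,1,-1,-1)$.

(i) Suppose that for infinitely many $N$ some $\beta\notin\Cy_3$ has $Z(\beta)>xN$. As in the proof of Theorem \ref{th:gap}, a subsequence has a block with frequency $2\pi/3$ and no break. Then $\beta\in\Cy_3$, a contradiction. Example \ref{ex:periodic} gives the remaining assertions.

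(ii) Suppose that for infinitely many $N$ some $\beta\notin\Cy_4$ has $Z(\beta)\ge N/2$. By Theorem \ref{th:limit}, a subsequence has a maximal block with $m\ge\frac12(b-a)$. By Lemma \ref{le:yield}(a), this block has $\theta=\pi/2$ and $(a,b)=(0,1)$. So $\beta$ agrees with some $\gamma\in\Cy_4$ on a maximal interval $[A,N-A']$, where $A,A'=o(N)$. Reversing if necessary, we may assume $A\ge A'$. Then $A\ge1$ and $|\beta_{A-1}-\gamma_{A-1}|=2$.

We claim that $F_\beta$ has no zero in $I_0=[11A/N,\,40A/N]$ for large $N$. For $t\in I_0$, the terms $T_k=\binom Nkt^k$ satisfy $T_0=1$ and
\[
\frac{T_{k-1}}{T_k}=\frac{k}{(N-k+1)t}\le\frac1{10}\qquad(1\le k<A).
\]
Hence
\[
\Big|\sum_{k<A}(\beta_k-\gamma_k)T_k\Big|\ge2\big(1-\tfrac19\big)T_{A-1}\ge\tfrac{16}9\,10^{A-1}.
\]
The other two parts of $F_\beta$ satisfy
\[
|F_\gamma(t)|\le\sqrt2\,e^{Nt^2/2}=\sqrt2\,(1+o(1))^A,\qquad
\Big|\sum_{k>N-A'}(\beta_k-\gamma_k)T_k\Big|\le2^{N+1}t^{N/2}=o(1).
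\]
Since $\frac{16}9>\sqrt2$, the claim follows.

Next, we have
\[
F_\beta'=NF_{(\beta_1,\dots,\beta_N)},\qquad (t^{-N}F_\beta)'=-Nt^{-N-1}F_{(\beta_0,\dots,\beta_{N-1})}.
\]
By Rolle's theorem, deleting an end entry lowers the number of distinct zeros in an interval $I\subset(0,\infty)$ by at most one. Delete the first $A$ and the last $A'$ entries and apply \eqref{eq:sine}. This shows that $F_\beta$ has at most $2A+1+\frac N\pi\int_I\frac{dt}{1+t^2}$ distinct zeros in $I$. Summing over the two components of $(0,\infty)\setminus I_0$ gives
\[
Z(\beta)\le\frac N2+4A+2-\Big(\frac{29}\pi-o(1)\Big)A<\frac N2,
\]
a contradiction. The value of the maximum comes from Example \ref{ex:periodic}.
\end{proof}

\section{General cases}\label{sec:gen}
\subsection{Arbitrary finite sets of gains}
Let $\V\subset\R$ be finite with at least two elements. Define $\Theta(\V)$ as the supremum of those frequencies of periodic $\V$-valued sequences that are less than $\pi$. A nonzero constant sequence has frequency $0$, so $\Theta(\V)\ge0$.

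\begin{theorem}[Asymptotic maximum for a finite set]\label{th:finite}
We have
\[
\lim_{N\to\infty}\frac1N\max_{\beta\in\V^{N+1}}Z(\beta)=\frac{\Theta(\V)}\pi ,
\]
and this limit is a rational number less than $1$.
\end{theorem}
\begin{proof}
By (T4), for each $\eta>0$ only finitely many periodic $\V$-valued sequences have frequency at least $\eta$. So the supremum is attained, and $\Theta(\V)/\pi$ is rational and less than $1$. Every block has $m\le(b-a)\Theta(\V)/\pi$ by Lemma \ref{le:yield}(a), so Theorem \ref{th:limit}(ii) gives the upper bound. A periodic sequence of frequency $\Theta(\V)$ is a block without breaks, and Theorem \ref{th:limit}(i) gives the lower bound.
\end{proof}

\begin{remark}
The limit depends on the arithmetic of $\V$. It equals $\frac12$ for $\{-1,1\}$. It equals $0$ for $\{-1,\sqrt2\}$, because no periodic sequence with these values has mean zero. For the three values of $\cos(4\pi k/5)$ it is at least $\frac45$, so Theorem \ref{th:gap} does not extend to irrational gains.
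\end{remark}

\subsection{Random games with discrete payoffs}
Let the gains be independent, each taking the value $v\in\V$ with probability $w(v)>0$. A \emph{layout} is a finite family of disjoint intervals $(a,b)\subset(0,1)$, each carrying a periodic $\V$-valued sequence $\gamma$. Its yield is the sum of the yields of these intervals, computed as for blocks with $\partial=\{a,b\}\cap(0,1)$. Its cost is the sum of the numbers $(b-a)c(\gamma)$, where $c(\gamma)$ is the average of $-\ln w(\gamma_k)$ over a period. Define the nondecreasing function
\[
\mathcal I(x)=\inf\{\text{cost of a layout with yield}>x\}.
\]

\begin{theorem}[Large deviations]\label{th:ldp}
Let $0<x<\Theta(\V)/\pi$. Then $0<\mathcal I(x)<\infty$. If $\mathcal I$ is continuous at $x$, then
\[
\lim_{N\to\infty}\frac1N\ln\mathbb P\big(Z(\beta)>xN\big)=-\mathcal I(x).
\]
\end{theorem}
\begin{proof}
The interval $(0,1)$ with a sequence of frequency $\Theta(\V)$ shows that $\mathcal I(x)<\infty$. A layout with yield above $x$ has total length above $x$, so $\mathcal I(x)\ge-x\ln\max w>0$.

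Take a layout with yield above $x$. Require $\beta$ to follow it at all $k$ with $k/N$ in one of its intervals, and also at $k=0$ or $k=N$ if an interval reaches $0$ or $1$. This event has probability $e^{-N\cdot\text{cost}+O(1)}$. Apply Theorem \ref{th:limit}(i) to a vector in the event with least $Z$. It shows that the event implies $Z(\beta)>xN$ for large $N$, which proves the lower bound.

For the upper bound, fix $0<x'<x$ and $\eps>0$. We claim that there is $K$ with the following property. If $N\ge K$ and $Z(\beta)>xN$, then there are at most $K$ disjoint intervals of indices, on each of which $\beta$ has a period at most $K$, and over whose union the sum of $-\ln w(\beta_k)$ is at least $(\mathcal I(x')-\eps)N$.

If not, choose a counterexample for each $K$ and apply Theorem \ref{th:limit}(ii). Finitely many of the blocks have total yield above $x'$. Along a further subsequence their patterns do not depend on $N$. Dropping breaks at $0$ and $1$ cannot decrease a yield, so these blocks form a layout of cost at least $\mathcal I(x')$. After trimming $o(N)$ indices they provide the required intervals for large $K$, a contradiction.

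There are $O_K(N^{2K})$ ways to choose such intervals and their entries. Each choice is realised with probability at most $e^{-(\mathcal I(x')-\eps)N}$. A union bound, followed by $\eps\to0$ and $x'\uparrow x$, completes the proof.
\end{proof}

\begin{example}
Let all $2d$ payoffs be independent fair coin tosses in $\{0,1\}$. Then $w(0)=\frac12$ and $w(\pm1)=\frac14$. For every fixed $x\in(\frac12,\frac23)$, Theorem \ref{th:exact}(i) gives $\mathbb P(Z>xN)=2^{-5d/3+O(1)}$. For large $d$, the probability of more than $\lfloor(2d-1)/3\rfloor$ isolated equilibria is zero.
\end{example}

\section{Discussion and outlook}\label{sec:disc}
How many internal equilibria can a game with discrete payoffs have? For large groups the answer is a fixed fraction of the classical bound $d-1$. A number of equilibria proportional to $d$ requires exactly periodic or quasi-polynomial stretches of gains, and only the lowest frequency $\theta$ of a stretch matters. For integer gains, Galois conjugation forces a nonzero $\theta$ to equal $2\pi/q$. The case $q=2$ puts almost all zeros at a single point, so $q=3$ is optimal. It is also fragile: a single break lowers its yield below that of an unbroken pattern with $q=4$. This is the reason for the gap between $\frac12$ and $\frac23$.

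Three questions remain open. The first is whether the two formulas in Theorem \ref{th:exact} hold for every $d\ge2$. The second is to find the largest limit of $Z/N$ for integer gains of size at most $e^{\delta N}$. We have shown that it exceeds $\frac23$ for every $\delta>0$, tends to $\frac23$ as $\delta\to0$, and equals $1$ for $\delta\ge\ln2$. The third is whether, with $n\ge3$ strategies and bounded integer payoffs, the number of isolated internal equilibria stays below a fixed fraction, less than one, of $(d-1)^{n-1}$ as $d\to\infty$.

\section{Appendix}
\subsection{Proof of Lemma \ref{le:local}}\label{app:local}
Put $y_0=t_0/(1+t_0)$ and $H=\max(1,\|\beta\|)$. Choose $0<\eta<\min(y_0,1-y_0)$ so that the given neighbourhood contains $\frac y{1-y}e^{i\varphi}$ whenever $|y-y_0|\le\eta$ and $|\varphi|\le\eta$. Constants $C$ below do not depend on $N$, $k$ or $s$.

\emph{An approximate spectral gap.} Define
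\[
G(\varphi)=(N+1)\int_{y_0-\eta}^{y_0+\eta}(1-y)^NF_\beta\Big(\frac{y\,e^{i\varphi}}{1-y}\Big)\,dy=\sum_{k=0}^N\beta_k\chi_ke^{ik\varphi},
\]
where $\chi_k=(N+1)\int_{y_0-\eta}^{y_0+\eta}\binom Nky^k(1-y)^{N-k}dy$. By hypothesis,
\begin{equation}\label{eq:G}
|G(\varphi)|\le(N+1)e^{-cN}\qquad(|\varphi|\le\eta).
\end{equation}
The function $\binom Nky^k(1-y)^{N-k}$ has integral $1/(N+1)$ over $[0,1]$, and it is at most $e^{-2N(k/N-y)^2}$ by Hoeffding's inequality. Hence $0\le\chi_k\le1$ for all $k$, and
\begin{equation}\label{eq:chi}
1-\chi_k\le(N+1)e^{-\eta^2N/2}\qquad(|k/N-y_0|\le\eta/2).
\end{equation}

\emph{An approximate recurrence.} Apply (T2) to the arc $\Gamma=\{e^{i\varphi}:\eta/2\le|\varphi|\le\pi\}$. After taking a power and removing factors $z$, we have $Q\in\Z[z]$ with $Q(0)\ne0$ and $|Q|\le\frac12$ on $\Gamma$. As in \cite{BSW17}, take a smooth periodic cutoff $0\le\kappa\le1$, equal to $0$ for $|\varphi|\le\eta/2$ and to $1$ for $\eta\le|\varphi|\le\pi$.

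Let $1\le s=o(N)$ and $\mathcal K=\{k\in\Z:|k/N-y_0|\le\eta/3\}$. For $k\in\mathcal K$,
\[
\big(Q(S)^s(\beta\chi)\big)_k=\frac1{2\pi}\int_{-\pi}^\pi G(\varphi)\,Q(e^{-i\varphi})^s\,e^{-ik\varphi}\,d\varphi .
\]
Split the integral by writing $1=\kappa+(1-\kappa)$. The function $\kappa(\varphi)Q(e^{-i\varphi})^s$ has $C^1$ norm at most $Cs2^{-s}$, so the moduli of its Fourier coefficients sum to at most $Cs2^{-s}$. The first part is therefore at most $CHs2^{-s}$. By \eqref{eq:G}, the second part is at most $C^s(N+1)e^{-cN}=o(1)$. By \eqref{eq:chi}, replacing $\chi$ by $1$ changes the left side by at most $C^sH(N+1)e^{-\eta^2N/2}=o(1)$. Thus
\begin{equation}\label{eq:rec}
\big|(Q(S)^s\beta)_k\big|\le CHs2^{-s}+o(1)\qquad\text{uniformly for }k\in\mathcal K.
\end{equation}

\emph{Case (F).} We may assume $|\V|\ge2$. Fix $s$ so that, for large $N$, the right side of \eqref{eq:rec} is less than half the least distance between elements of $\V$. Let $r=s\deg Q$ and $W_k=(\beta_k,\dots,\beta_{k+r-1})$. The leading and constant coefficients of $Q^s$ are nonzero integers. Subtracting \eqref{eq:rec} at two indices $k,l\in\mathcal K$ therefore shows that $W_k=W_l$ if and only if $W_{k+1}=W_{l+1}$. Two of the first $|\V|^r+1$ vectors $W_k$ with $k\in\mathcal K$ coincide. So $\beta$ is periodic on $\mathcal K$ with a period at most $|\V|^r$, and we take $L=(|\V|^r)!$.

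\emph{Case (I).} Take $s=\lceil\sqrt N+2\log_2H\rceil=o(N)$. The right side of \eqref{eq:rec} tends to $0$ and the left side is an integer. Hence $Q(S)^s\beta=0$ on $\mathcal K$ for large $N$.

We now remove the factors of $Q$ that are not cyclotomic. Let $R$ be a nonconstant irreducible factor whose roots are not roots of unity. Suppose that $RT$ divides $Q^s$ in $\Z[z]$ and that $R(S)T(S)\beta=0$ on $\mathcal K$. We claim that $v=T(S)\beta$ vanishes on $\mathcal K$, for $N$ beyond a bound independent of $T$.

The entries of $v$ are integers of size at most $C^sH$. For a root $\lambda$ of $R$, put $R_\lambda(z)=R(z)/(z-\lambda)$ and $\xi=R_\lambda(S)v$. Then $\xi_{k+1}=\lambda\xi_k$ for $k\in\mathcal K$, and $\lambda\neq0$. By (T3), each $\xi_k$ has height $O(s+\ln H)=o(N)$. If $\xi$ did not vanish on $\mathcal K$, then $\lambda^{|\mathcal K|}$ would be a quotient of two such numbers. This would give $|\mathcal K|\hgt\lambda=o(N)$, which is impossible because $\hgt\lambda>0$. So $R_\lambda(S)v=0$ on $\mathcal K$ for every root $\lambda$. The roots are simple, so the $R_\lambda$ span the polynomials of degree less than $\deg R$, including $1$. This proves the claim.

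Removing such factors one at a time leaves a constant times a product of cyclotomic factors of $Q$. This product divides $(z^L-1)^{s'}$ for a fixed $L$ and $s'=s\deg Q=o(N)$. Hence $((S^L-1)^{s'}\beta)_k=0$ for $|k/N-y_0|\le\eta/4$ and large $N$. Extending $\beta$ from this range by the recurrence gives the required pattern. \qed

\subsection{Proof of Lemma \ref{le:pattern}}\label{app:pattern}
On the residue class $r$ modulo $L$, the pattern agrees with a polynomial $f_r$ of degree less than $s$, and
\begin{equation}\label{eq:pz}
p_\zeta=\frac1L\sum_{r=0}^{L-1}\zeta^{-r}f_r .
\end{equation}
Let $k_r$ be the first index of this class in $[A,B]$. For large $N$, Newton's interpolation formula gives
\begin{equation}\label{eq:newton}
f_r(x)=\sum_{l<s}\binom{(x-k_r)/L}{l}\big((S^L-1)^l\beta\big)_{k_r}.
\end{equation}
For $0\le x\le N$, the binomial coefficients here have modulus at most $\binom{N+s}s=e^{o(N)}$, and the differences have modulus at most $2^s\|\beta\|$. So all $f_r$ and $p_\zeta$ are bounded by $e^{o(N)}$ on $[0,N]$. This proves (a).

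Suppose that $\beta$ has integer entries. The recurrence for $\gamma$ has integer coefficients, and its extreme coefficients are $\pm1$, so $\gamma$ is integer valued. The $f_r$ have rational coefficients. By \eqref{eq:pz}, an automorphism taking $\zeta$ to $\zeta'$ takes $p_\zeta$ to $p_{\zeta'}$. Thus if $\Lambda$ contains a primitive $q$th root of unity, it contains all of them, including $e^{2\pi i/q}$. This proves (c).

For (b), write $p_\zeta(k)=\sum_{l\le j}c_l\binom kl$, where $c_l=((S-1)^lp_\zeta)(0)$ and $c_j\ne0$. Then $|c_l|\le e^{o(N)}$ uniformly in $l$. We also have $|c_j|\ge e^{-o(N)}$. In case (F) this holds because $j=0$ and $c_0$ takes finitely many values. In case (I), note that $L^{2l}\binom{n/L}{l}$ is an integer for every integer $n$: the binomial coefficient is $p$-integral for primes $p\nmid L$, and any prime divides $l!$ at most $l$ times. By \eqref{eq:pz} and \eqref{eq:newton}, $L^{2s+1}c_j$ is a nonzero element of $\Z[\zeta]$. It has at most $L$ conjugates, each of modulus at most $e^{o(N)}$, and their product has modulus at least $1$. The lower bound follows.

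Since $\sum_k\binom kl\binom Nkz^k=\binom Nlz^l(1+z)^{N-l}$, the factorisation in (b) holds with
\[
R_\zeta(t)=\sum_{l\le j}c_l\binom Nl(\zeta t)^l(1+\zeta t)^{j-l}.
\]
So $|R_\zeta|\le e^{o(N)}$ on compact sets, while $|R_\zeta(-1/\zeta)|=|c_j|\binom Nj\ge e^{-o(N)}$. Finally, factor
\[
R_\zeta(t)=c\prod_z\frac{t-z}{\max(1,|z|)},
\]
where $z$ runs over the at most $j$ roots. The number $|c|$ is the Mahler measure of $R_\zeta$, so it lies between $2^{-j}\max_{|t|=1}|R_\zeta|$ and $\max_{|t|=1}|R_\zeta|$. Hence $\ln|c|=o(N)$. On a fixed disc or real segment, the functions $\ln\big(|t-z|/\max(1,|z|)\big)$ are bounded in $L^1$ uniformly in $z\in\C$. As $j=o(N)$, both convergence statements follow. \qed

\begin{thebibliography}{99}
\bibitem{BP32} A. Bloch and G. P\'olya, On the roots of certain algebraic equations, \emph{Proc. London Math. Soc.} 33 (1932), 102--114.
\bibitem{BG06} E. Bombieri and W. Gubler, \emph{Heights in Diophantine Geometry}, Cambridge University Press, 2006.
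\bibitem{BNS14} A. Borichev, A. Nishry and M. Sodin, Entire functions of exponential type represented by pseudo-random and random Taylor series, arXiv:1409.2736.
\bibitem{BSW17} A. Borichev, M. Sodin and B. Weiss, Spectra of stationary processes on $\Z$, arXiv:1701.03407.
\bibitem{BEK99} P. Borwein, T. Erd\'elyi and G. K\'os, Littlewood-type problems on $[0,1]$, \emph{Proc. London Math. Soc.} 79 (1999), 22--46.
\bibitem{CDP22} V. H. Can, M. H. Duong and V. H. Pham, On the expected number of real roots of random polynomials arising from evolutionary game theory, \emph{Commun. Math. Sci.} 20 (2022).
\bibitem{DH16} M. H. Duong and T. A. Han, Analysis of the expected density of internal equilibria in random evolutionary multi-player multi-strategy games, \emph{J. Math. Biol.} 73 (2016); arXiv:1505.04676.
\bibitem{DTH19} M. H. Duong, H. M. Tran and T. A. Han, On the distribution of the number of internal equilibria in random evolutionary games, \emph{J. Math. Biol.} 78 (2019).
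\bibitem{Fe23} M. Fekete, \"Uber die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten, \emph{Math. Z.} 17 (1923), 228--249.
\bibitem{GT10} C. S. Gokhale and A. Traulsen, Evolutionary games in the multiverse, \emph{Proc. Natl. Acad. Sci. USA} 107 (2010), 5500--5504.
\bibitem{GL21} C. S. G\"unt\"urk and W. Li, Approximation with one-bit polynomials in Bernstein form, arXiv:2112.09183.
\bibitem{HTG12} T. A. Han, A. Traulsen and C. S. Gokhale, On equilibrium properties of evolutionary multi-player games with random payoff matrices, \emph{Theor. Popul. Biol.} 81 (2012), 264--272.
\bibitem{Ho90} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{JN24} M. Jacob and F. Nazarov, The Newman algorithm for constructing polynomials with restricted coefficients and many real roots, arXiv:2404.07971.
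\bibitem{PLN14} J. Pe\~na, L. Lehmann and G. N\"oldeke, Gains from switching and evolutionary stability in multi-player matrix games, \emph{J. Theor. Biol.} 346 (2014), 23--33.
\bibitem{Sa16} J. Sahasrabudhe, Counting zeros of cosine polynomials: on a problem of Littlewood, arXiv:1610.07680.
\bibitem{Sz22} G. Szeg\H{o}, \"Uber Potenzreihen mit endlich vielen verschiedenen Koeffizienten, \emph{Sitzungsber. Preuss. Akad. Wiss.} (1922), 88--91.
\end{thebibliography}

\end{document}
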